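# Square-Root Round Bounds for Distributed Transportation Problems and Lexicographic Assignment Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Distributed Simplex algorithm solves $N\times N$ assignment and transportation problems with messages of $O(N\log N)$ bits, and its average completion time was conjectured to be linear in the network diameter. We ask how fast any algorithm with such messages can be. On a double star of diameter $D+2$, with $D\le N/\log^4N$, every randomized algorithm needs $\tilde\Omega(\sqrt{ND})$ rounds for transportation problems with $0/1$ costs and publicly known $O(N)$-bit margins. The same bound holds for computing a lexicographically feasible optimal basis of an assignment problem, for almost every order of the equality constraints, even when an optimal assignment is known beforehand. For this last task with bounded integer costs, we match the bound up to logarithmic factors. For arbitrary real margins and polynomially bounded integer costs, we show that $\tilde O(N^{3/4}\sqrt D)$ rounds suffice on the double star if local computation is unrestricted.

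*Key words:* Distributed Linear Programming, Round Complexity, Lexicographic Perturbation, Transportation Problem, Multi-Agent Assignment.

## 1 Introduction

Agents that hold different columns of a linear program can solve it by exchanging bases. Notarstefano and Bullo [16] developed this idea for abstract programs. Bürger, Notarstefano, Bullo and Allgöwer [5] extended it to degenerate linear programs by lexicographic perturbation. On assignment problems with $N$ agents, their Distributed Simplex sends $O(N\log N)$ bits per message [5, Prop. 6.1], and they conjecture an average completion time linear in the diameter [5, Conj. 6.2]. A slow example for this algorithm would not say whether another pivot rule, more memory or a different use of the messages could do better. We therefore look for bounds that apply to all algorithms.

The assignment problem is a difficult target for such bounds. With polynomially bounded data, two parties can solve it with $\tilde O(N)$ bits in total, given many rounds [4], [7]. That is roughly the size of one basis. For messages of this size, the round lower bounds we know of are at most logarithmic, see e.g. [11]. The closest polynomial bound is due to Assadi, Chen and Khanna [1]. They showed that minimum $s$-$t$ cut on $n$ nodes with large edge capacities needs $\tilde\Omega(n^{1/5})$ passes in near-linear memory. A sharper analysis of their communication problem raises the exponent to $1/3$ [2]. Transportation problems have no edge capacities.

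This paper makes three contributions, which we state for messages of $\Theta(N\log N)$ bits. First, on a double star of diameter $D+2$, with $D\le N/\log^4N$, transportation problems with $0/1$ costs and $O(N)$-bit margins need $\Omega(\sqrt{ND}/\log^{3/2}N)$ rounds. They also need $\tilde\Omega(\sqrt N)$ passes in near-linear memory.

Second, for almost every order of the equality constraints, the same round bound applies to the basis that the Distributed Simplex returns on assignment problems. Given an optimal assignment and bounded integer costs, we compute a lexicographically feasible optimal basis in $O(\sqrt{ND})$ rounds. This determines the cost of resolving primal degeneracy lexicographically, up to logarithmic factors.

Third, for polynomially bounded integer costs on the double star, we reduce arbitrary real margins to polynomially bounded ones. If the latter take $\tau$ rounds, then the former take $\tilde O(\sqrt{N\tau}+\tau)$ rounds. Unconditionally, this gives $\tilde O(N^{3/4}\sqrt D)$.

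We do not prove a lower bound for finding an optimal assignment alone, or for the basis when all agent constraints precede all task constraints. We also make no claim about the independent random costs simulated in [5].

Several of our tools are known.

- Simulating circuits with exponential weights goes back to [9] and is related to the reduction in [1].
- The network simulation follows [15].
- The density argument comes from query-to-communication lifting [10], [6], and was applied to pointer chasing in [13]. We use it on a reversible recursion, so that the lower bound tolerates as many bits in every message as a layer has cells.
- The upper bounds use isolation [14], rounding in the manner of [20], [17], the halving argument [12], and batching similar to [19]. They also use the fact that optimal forests are determined by their degrees [3], [18].

Section 2 relates lexicographic bases to transportation problems, and Section 3 fixes the model. Section 4 constructs the hard instances. Section 5 contains the bounds for transportation problems, and Section 6 those for assignment problems.

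## 2 A Motivating Example: the Perturbed Assignment Problem

Index agents and tasks by $\{0,\dots,N-1\}$. Given nonnegative *margins* $b,b'$ with equal sums, the transportation problem is

$$\min_{x\ge0}\ \sum_{i,\kappa}c_{i\kappa}x_{i\kappa}\quad\text{s.t.}\quad\sum_\kappa x_{i\kappa}=b_i,\qquad\sum_i x_{i\kappa}=b'_\kappa .\tag{1}$$

We identify its columns with the edges $(i,\kappa)$ of the complete bipartite graph. In the assignment problem all margins equal one.

Delete the redundant constraint of task $0$ and list the other $d=2N-1$ constraints in some order, so that the assignment constraints read $Ax=\mathbf 1$. A basis $\mathbb B$ is *lex-feasible* if every row of $[A_{\mathbb B}^{-1}\mathbf 1,\ A_{\mathbb B}^{-1}]$ is lexicographically positive. Equivalently, it is feasible for the right-hand side

$$\mathbf 1+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)^T\tag{2}$$

for all small $\varepsilon>0$. We call a basis *optimal* if all reduced costs are nonnegative. The Distributed Simplex converges to a lex-feasible optimal basis [5, Thm. 5.1]. As in [5], the columns of a basis include their costs.

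The dual vector $y$ of such a basis is optimal for (2), and so it lexicographically maximizes $(\mathbf 1^Ty,y_1,\dots,y_d)$. Thus the Distributed Simplex implicitly solves a transportation problem whose margins involve $d$ different scales.

## 3 Distributed Set-Up

Agent $i$ knows the row $(c_{i\kappa})_\kappa$. The margins, the constraint order, the network and a random string are common knowledge. In each synchronous round, an agent sends $B$ bits to each neighbor. Memory, computation and message contents are unrestricted. Throughout, $N$ is sufficiently large, logarithms are binary, and a tilde hides factors polylogarithmic in $N$.

**Definition 3.1 (Double Star)** *For $1\le D\le N/2$, the graph $\mathcal G(N,D)$ consists of a path $z_0,\dots,z_D$ and $N-D-1$ leaves, divided as evenly as possible between the hubs $z_0$ and $z_D$. Agent $0$ is $z_0$.* □

Each hub has at least $N/5$ leaves. In our hard instances the rows of the path agents are public. One party, Alice, knows the rows of the leaves of $z_0$. A second party, Bob, knows the rows of the leaves of $z_D$.

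**Lemma 3.2 (Two-Party Simulation)** *Alice and Bob can simulate $T$ rounds with $2\lceil T/D\rceil$ alternating messages of $DB$ bits. Afterwards the state of each agent is known to at least one of them.*

**PROOF.** What $z_D$ sends after round $t$ cannot affect what $z_0$ sends up to round $t+D$, and conversely. Suppose both parties know what the hubs sent into the path up to round $t$. Then each can compute what its own hub sends into the path up to round $t+D$. They exchange these messages and repeat. □

## 4 Sequential Computation Inside Degenerate Linear Programs

Consider a monotone circuit with gates $1,\dots,N-1$ and a fixed evaluation order. Each gate is the AND or the OR of a set of earlier gates. An empty AND is $1$ and an empty OR is $0$. Define

$$c_{gh}=\begin{cases}0&\text{if } g=h,\text{ or } g=0,\text{ or } g\text{ is an AND with input }h,\text{ or }h\text{ is an OR with input }g,\\1&\text{otherwise.}\end{cases}\tag{3}$$

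The inputs of an AND gate $g$ affect only row $g$. Let

$$P=\{u\in\mathbb R^N: u_0=0,\ u_g-u_h\le c_{gh}\text{ for all }g,h\}.$$

Let $u^*$ be the vector of gate values, with $u^*_0=0$.

**Lemma 4.1 (Circuit Encoding)** *We have $u^*\in P\subseteq[0,1]^N$. Let $u\in P$, and let $g$ be the first gate with $u_g\ne u_g^*$. Then $u_g<u^*_g$ if $g$ is an AND, and $u_g>u_g^*$ if $g$ is an OR.*

**PROOF.** The constraints involving index $0$ say that $0\le u_g\le1$, and they imply all other constraints with right-hand side $1$. The remaining constraints say that an AND is at most each of its inputs and that an OR is at least each of its inputs. Given correct inputs, $u_g^*$ is the largest value this allows for an AND, and the smallest for an OR. □

We next define the function that the circuit will compute. Let $k\ge4$ be even, $m=2^k$, $q=2m$ and $p\le m$. A *cell* is a pair $a=(\ell,v)$ with a layer $\ell\in\{1,\dots,p\}$ and an address $v\in\{0,1\}^k$. For each cell, Alice holds a block $X_a\in\mathbb F_q^{20}$ and Bob holds a block $Y_a\in\mathbb F_q^{20}$. A block has $\beta=20(k+1)$ bits.

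Read the inner product $Z_a=\langle X_a,Y_a\rangle\in\mathbb F_q$ as a shift $\sigma_a\in\{0,1\}^k$ together with a mark $\mu_a\in\{0,1\}$. Put

$$v_0=v_1=0,\qquad v_{\ell+1}=v_{\ell-1}\oplus\sigma_{(\ell,v_\ell)},\qquad f(X,Y)=\bigoplus_{\ell=1}^p\mu_{(\ell,v_\ell)}.\tag{4}$$

The cells $(\ell,v_\ell)$ form the *trajectory*. The recursion is reversible, so trajectories with different initial pairs never merge.

**Lemma 4.2 (Number of Messages)** *Let $X,Y$ be uniform and independent. Suppose that after $r$ alternating messages of $m$ bits, the receiver of the last message outputs $f(X,Y)$ with probability at least $2/3$. Then $r\ge p/10$.*

**PROOF.** By averaging we may assume that the protocol is deterministic.

*Step 1: opening cells.* Call a set of inputs of one party *dense outside* $I$ if a uniform element $X$ of the set satisfies
$$\Pr[X_S=\xi]\le2^{-3\beta|S|/4}$$
for every set $S$ of cells disjoint from $I$ and every $\xi$.

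We add public announcements to the protocol and define sets of *open* cells $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_r$. In turn $t$ the speaker does three things.

(a) It publishes its still unpublished blocks on $I_{t-1}$.

(b) It sends its message.

(c) It announces which part of the following partition contains its input.

Let $\mathcal X$ be the set of the speaker's inputs consistent with the history. While the remaining set $\mathcal X'\subseteq\mathcal X$ is nonempty, choose an inclusion-maximal set $J$ of cells outside $I_{t-1}$ for which some $\xi$ has $\Pr_{\mathcal X'}[X_J=\xi]\ge2^{-3\beta|J|/4}$. The empty set qualifies, so $J$ exists. Split off the part $\{X\in\mathcal X':X_J=\xi\}$. By maximality, this part is dense outside $I_{t-1}\cup J$. For the announced part, put $I_t=I_{t-1}\cup J$ and regard the blocks on $J$ as published.

Given the history after turn $t$, the two inputs are independent and uniform on sets that are dense outside $I_t$. The last speaker's blocks on $I_t$ are public.

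Define a party's deficiency as $\beta$ times its number of unpublished blocks, minus $\log|\mathcal X|$. It starts at zero and is never negative. In expectation, (a) does not increase it, and (b) increases it by at most $m$. Action (c) increases it by at most $\log(|\mathcal X|/|\mathcal X'|)-\beta|J|/4$. The first of these terms has expectation at most $\int_0^1\log(1/s)\,ds<2$. Summing over the turns gives

$$\mathbb E|I_r|\le4r(m+2)/\beta.\tag{5}$$

*Step 2: the other cells look uniform.* For $0\le t\le r$, let $V_t$ consist of the history after turn $t$ and the entire input of the party who acts next. It determines $I_t$ and the values of $Z$ on $I_t$. It also determines $I_{t+1}$ if $t<r$, and the output if $t=r$. Obtain $Z'$ from $Z$ by redrawing the values outside $I_t$ uniformly and independently. We claim that

$$(V_t,Z)\text{ and }(V_t,Z')\text{ have total variation distance at most }m^{-3}.\tag{6}$$

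Fix the history and suppose, by symmetry, that Bob acts next. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For a nonzero vector $\omega$ over $\mathbb F_q$ with support $S$ outside $I_t$, put
$$\varphi_\omega(y)=\mathbb E_X\,\psi\Big(\sum_{a\in S}\omega_a\langle X_a,y_a\rangle\Big).$$
As $y_S$ varies, these numbers run once through the Fourier coefficients of the law of $X_S$. Parseval's identity and the density of $X$ give $\sum_{y_S}|\varphi_\omega(y)|^2\le2^{\beta|S|/4}$. The density of $Y$ then gives $\mathbb E|\varphi_\omega(Y)|^2\le2^{-\beta|S|/2}=q^{-10|S|}$. Since $pm\le q^2/4$,
$$\mathbb E\sum_{\omega\neq0}|\varphi_\omega(Y)|^2\le(1+q^{-9})^{pm}-1\le q^{-7}.$$
Given $Y=y$, the distance of $Z$ outside $I_t$ from uniform is at most $\frac12\big(\sum_{\omega\ne0}|\varphi_\omega(y)|^2\big)^{1/2}$. Averaging over $y$ proves (6).

*Step 3: trajectories stay spread out.* Fix layers $\ell<j\le p$ and addresses $v,v'$. Run the recursion from each of the $m$ pairs $(v_\ell,v_{\ell+1})$ with $v_\ell=v$. Let $\rho$ be the number of these runs that have $v_j=v'$. Call $Z$ *$\ell$-regular* if $\rho\le6k$ for all $j,v,v'$. This property depends only on the layers after $\ell$.

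Suppose $Z$ is uniform. If $j=\ell+1$, then $\rho=1$. Otherwise, condition on the layers before $j-1$ and group the runs by $v_{j-1}$. By reversibility, runs in one group have different values of $v_{j-2}$. A group of size $s$ therefore contributes one run to $\rho$ with probability $s/m$, and none otherwise. Different groups read different cells.

Thus $\rho$ is a sum of independent indicators with total mean $1$, and $\Pr[\rho\ge6k]\le1/(6k)!\le m^{-6}$. There are at most $m^4$ choices of $\ell,j,v,v'$. By (6) with $t=0$, the actual $Z$ is *regular*, meaning $\ell$-regular for every $\ell$, with probability at least $1-2m^{-2}$.

*Step 4: progress per message.* Let $\ell_t$ be the first layer whose trajectory cell is outside $I_t$, with $\ell_t=p+1$ if there is none. This layer and the trajectory up to it are determined by $V_t$. Let $h_t$ count the trajectory cells in $I_{t+1}\setminus I_t$ that lie in layers after $\ell_t$. Then at most $\sum_{t<r}(1+h_t)$ trajectory cells belong to $I_r$.

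Replace $Z$ by $Z'$, and condition on $V_t$ and on the layers after $\ell_t$. If $\ell_t\le p$, the address $v_{\ell_t+1}$ is uniform. If $Z'$ is also $\ell_t$-regular, each cell in a later layer is on the trajectory with probability at most $6k/m$. Using (6), $h_t\le p$ and (5), we get
$$\mathbb E\Big[\mathbf 1_{\rm regular}\sum_{t<r}h_t\Big]\le\frac{6k}m\,\mathbb E|I_r|+\frac{rp}{m^3}\le2r .$$
Markov's inequality gives $\Pr[\ell_r=p+1]\le3r/p+2m^{-2}$.

Finally, take $t=r$. Under $Z'$, if $\ell_r\le p$, the mark of the trajectory cell in layer $\ell_r$ is a fair bit independent of $V_r$, the shifts and the other marks. The output is then correct with probability $1/2$. By (6),
$$\frac23\le\frac12+\frac{3r}{2p}+2m^{-2}.$$
Since $m\ge16$, this implies $r\ge p/10$. □

**Lemma 4.3 (A Small Circuit)** *The bit $f(X,Y)$ is the value of the last gate of a monotone circuit with $O(pk\sqrt m)$ gates. The circuit is fixed, except for the input sets of certain AND gates. Each of these sets depends only on $X$ or only on $Y$.*

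**PROOF.** Carry every computed bit together with its negation. By De Morgan's laws, fixed Boolean operations can then be done with monotone gates.

Split the current address into halves $(i^*,j^*)$, each with $\sqrt m$ possible values. With $2\sqrt m$ gates compute the bits $e_i=[i\ne i^*]$ and $e'_j=[j=j^*]$. Any table of bits $t$ satisfies
$$t(i^*,j^*)=\bigvee_j\Big(e'_j\wedge\bigwedge_{i:\,t(i,j)=0}e_i\Big).$$
This takes $2\sqrt m+1$ gates, and only the inner AND gates depend on $t$.

Apply this to the $2\beta$ bit tables of the layer and to their complements. The inner product, the next address and the running parity take $O(k^2)$ further gates. Each layer therefore uses $O(k\sqrt m)$ gates. □

## 5 The Round Complexity of Transportation Problems

### 5.1 Lower Bound

**Theorem 5.1 (Square-Root Lower Bound)** *There is a constant $\alpha>0$ with the following property. Let $B\ge N$ and $DB\le\alpha N^2/\log^2N$. Then there are fixed positive integer margins below $2^{N+1}$ and a distribution of $0/1$ cost matrices for which every algorithm on $\mathcal G(N,D)$ with success probability at least $2/3$ needs*

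$$\Omega\Big(\frac N{\log N}\sqrt{\frac DB}\Big)\tag{7}$$

*rounds. This holds if one designated agent must output the optimal value of (1). It also holds if each agent must output its own row of a common optimal solution.*

**PROOF.** Let $m$ be the least power of $4$ with $m\ge DB$. For a small enough constant $\alpha'>0$ and
$$p=\Big\lfloor\frac{\alpha'N}{\sqrt{DB}\,\log N}\Big\rfloor,$$
the circuit of Lemma 4.3 has at most $N/400$ gates. We have $p\le m$, and we choose $\alpha$ so that $p\ge80$.

Assign the gates to distinct leaves. Those depending on $Y$ go to Bob's side, and all others go to Alice's side. Treat the unused nonzero indices as isolated gates at the start of the evaluation order. Use the costs (3), with uniform $X,Y$. Each party knows the rows on its side, and the rows of the path agents are public.

If $j$ gates follow gate $g$, put $\delta_g=2^j$ for an AND and $\delta_g=-2^j$ for an OR. Put $\delta_0=-\sum_{g\ne0}\delta_g$, and take the margins
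$$b_g=2^N+\delta_g,\qquad b'_g=2^N.$$

The off-diagonal entries of a feasible $x$ form a flow of the same cost on $\{0,\dots,N-1\}$, with net outflows $\delta$. Conversely, some cheapest such flow is acyclic. Its inflow at every node is below $2^N$, so it can be completed to a feasible $x$ by choosing the diagonal. By duality, the optimal value of (1) is $\max_{u\in P}\delta^Tu$.

The polytope $P$ is defined by integer difference constraints, so its vertices are $0/1$ vectors. By Lemma 4.1, a vertex other than $u^*$ loses $|\delta_g|$ at the first gate $g$ where it differs from $u^*$. It regains at most $|\delta_g|-1$ at later gates. Hence the optimal value is $\delta^Tu^*$, and its parity is the value $f(X,Y)$ of the last gate.

Now simulate a $T$-round algorithm by Lemma 3.2. If it outputs the optimal value, one party learns $f$. If it outputs the rows of an optimal solution, Bob sends the total cost of his rows modulo $2$, rounded to a multiple of $1/4$, and Alice learns the parity. In either case at most $2\lceil T/D\rceil+2$ messages are used. Lemma 4.2 gives $T\ge D(p/20-2)\ge Dp/40$. □

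### 5.2 Upper Bound

Let the costs be nonnegative integers at most $N^\nu$, for a constant $\nu$, and let $B\ge N\log N$. In $O(D)$ rounds each row can be moved to one of the hubs. We therefore assume that the two hubs hold edge sets $E_1,E_2$ that partition the edges.

Call an instance *small* if its costs and margins are nonnegative integers at most $N^{\nu+5}$. Let $\tau\ge D$ be a number of rounds in which the hubs can solve every small instance, with error probability at most $N^{-2}$. Here each hub must learn its part of an optimal solution.

**Theorem 5.2 (Arbitrary Margins)** *With costs and $B$ as above, problem (1) with arbitrary real margins can be solved on $\mathcal G(N,D)$, with probability at least $2/3$, in*
$$O\big((N\sqrt{\tau/B}+\tau)\log N\big)$$
*rounds. All agents learn the same optimal solution.*

We first make the optimum unique. Replace $c_e$ by $100N^3c_e+\zeta_e$, with independent uniform $\zeta_e\in\{0,\dots,100N^2-1\}$. Alternating cycles of negative cost remain negative, so an optimum for the new costs is optimal for the old ones.

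With the other costs fixed, at most one value of $\zeta_e$ admits both an optimum with $x_e=0$ and an optimum with $x_e>0$. Distinct vertices have distinct supports. Hence the optimum $x^*$ is unique with probability at least $0.99$. We assume this and use the new costs from now on.

**Lemma 5.3 (Finding a Missing Edge)** *Suppose both hubs know the costs on an edge set $H$ that supports a feasible solution. With $O(\log N)$ small instances and $O(D\log N)$ further rounds, they either find $x^*$ or identify an edge of $\operatorname{supp}(x^*)\setminus H$.*

**PROOF.** Both hubs compute the same optimal vertex $x$ of the problem restricted to $H$. The supports of $x$ and $x^*$ each have fewer than $2N$ edges.

For each positive entry $\theta$ of $x$, let $S_\theta=\{e:x_e\ge\theta\}$. Call $\theta$ *improvable* if some negative alternating cycle decreases only edges of $S_\theta$. Equivalently, the indicator vector of $S_\theta$ is not optimal for its own margins. One small instance and an exchange of partial costs decide this.

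If no $\theta$ is improvable, then $x=x^*$. Otherwise, find the largest improvable $\theta$ by binary search. Put $w^*=x^*-x$. Then $\|w^*\|_\infty\ge\theta$, since otherwise $S_\theta\subseteq\operatorname{supp}(x^*)$ and the negative cycle would improve $x^*$.

Decompose $w^*$ into positively weighted alternating cycles that agree with it in sign. Since $x^*$ is the unique optimum, each cycle has negative cost. By the maximality of $\theta$, each cycle decreases an edge with $0<x_e\le\theta$. The total weight is thus at most $2N\theta$, and so $\|w^*\|_\infty\le2N\theta$.

Since $x$ is optimal on $H$, each cycle also increases an edge outside $H$. The total weight is at least $\theta$, so

$$x_e^*\ge\theta/(2N)\quad\text{for some }e\notin H.\tag{8}$$

Put $\eta=\theta/(10N^2)$, $\hat x_e=\min(x_e,2N\theta)$ and $\bar x_e=\eta\lfloor\hat x_e/\eta\rfloor$. For a vector $y\ge0$, write $F(y)=\{w:Aw=0,\ w\ge-y\}$. Then $w^*$ is the unique minimizer of the cost on $F(\hat x)$, and $F(\bar x)\subseteq F(\hat x)$. The margins of $\bar x/\eta$ are integers at most $20N^4$. One small instance therefore yields a minimizer $w'$ on $F(\bar x)$.

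Decompose $w^*-w'$ in the same way. Again each cycle has negative cost. Since $w'$ is optimal on $F(\bar x)$, each cycle decreases an edge with $w'_e=-\bar x_e$. The cycles that decrease such an edge have total weight
$$w'_e-w^*_e\le\hat x_e-\bar x_e\le\eta,$$
and this weight is zero outside $\operatorname{supp}(x)$. Hence $\|w^*-w'\|_\infty\le2N\eta=\theta/(5N)$.

By (8), some $e\notin H$ has $w'_e\ge\theta/(4N)$. Every such edge has $x^*_e=w^*_e>0$, and a hub announces one of them. □

Used alone, this lemma might be needed about $2N$ times. We reduce this number by letting each hub predict its remaining optimal edges.

**PROOF of Theorem 5.2.** Fix a hub $j$. Call $S\subseteq E_j$ *rigid* if its indicator vector is the unique cheapest nonnegative vector on $E_j$ with its margins. Every subset of $E_j\cap\operatorname{supp}(x^*)$ is rigid. Otherwise, a small multiple of its indicator could be replaced within $x^*$ at no greater cost.

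A rigid set is determined by its margins. With $\lambda=1/(\tau B)\le1/4$, it follows that

$$\sum_{S\text{ rigid}}\lambda^{|S|}\le\sum_{s\ge0}\binom{N+s-1}{s}^2\lambda^s\le(1-\sqrt\lambda)^{-2N}\le e^{4N\sqrt\lambda}.\tag{9}$$

The hubs maintain a common set $H$ of announced edges with their costs. Initially $H$ is the support of a feasible vertex computed from the margins. Hub $j$ also maintains a set $M_j\subseteq H\cap E_j$ of *confirmed* edges of $\operatorname{supp}(x^*)$, initially empty. It computes
$$\Phi=\sum_{\substack{S\subseteq E_j\setminus H\\ S\cup M_j\text{ rigid}}}\lambda^{|S|}.$$
Let $\Phi_e$ be the part of this sum with $e\in S$. Since $M_j$ is rigid, we always have $\Phi\ge1$. Each phase consists of two actions.

(i) While some $e\in E_j\setminus H$ has $\Phi_e\ge\lambda\Phi/2$, hub $j$ adds $e$ to $H$ and recomputes these sums. The hubs then exchange the added edges.

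(ii) The hubs apply Lemma 5.3. If it returns $x^*$, they stop. Otherwise the owner $j$ of the returned edge adds it to $H$ and to $M_j$.

An addition in (i) multiplies the hub's potential by at most $1-\lambda/2$. A confirmation of $e$ in (ii) replaces it by $\Phi_e/\lambda<\Phi/2$. By (9), each hub makes at most $8N/\sqrt\lambda$ additions and at most $6N\sqrt\lambda$ confirmations.

There are thus $O(1+N\sqrt\lambda)$ phases, each taking $O(\tau\log N)$ rounds apart from the transmission of added edges. With pipelining, those transmissions take $O(N\log N/(B\sqrt\lambda))$ further rounds in total. Substituting $\lambda$ gives the stated bound. Finally, the support of $x^*$ is broadcast in $O(D)$ rounds, and together with the margins it determines $x^*$. The probability that any small instance is solved incorrectly is $o(1)$. □

To bound $\tau$ we use a result of Forster and de Vos [8, Thm. 1.1]. Suppose each vertex of an $n$-vertex digraph knows its incident arcs and can broadcast $O(\log n)$ bits per round to all vertices. If costs and capacities are polynomially bounded integers, a minimum-cost maximum $s$-$t$ flow can be computed with high probability in $\tilde O(\sqrt n)$ rounds.

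**Corollary 5.4 (Sublinear Time)** *Let $B=\Theta(N\log N)$. Then we can take $\tau=\tilde O(D\sqrt N)$. Problem (1) with polynomially bounded integer costs and arbitrary real margins can be solved on $\mathcal G(N,D)$, with probability at least $2/3$, in $\tilde O(N^{3/4}\sqrt D)$ rounds.*

**PROOF.** Write a small instance as a flow problem. Give each hub its own copy of every task, joined to that task by a public arc of cost zero. Both ends of every private arc are then simulated by the same hub. One broadcast round takes $O(D)$ rounds to simulate, which gives the bound on $\tau$.

For $D\le\sqrt N$, apply Theorem 5.2. For larger $D$, collect all costs in $O(N)$ rounds. □

### 5.3 Discussion: Tightness and Streaming

For $B\ge N\log N$, Theorems 5.1 and 5.2 agree up to logarithmic factors if small instances can be solved in $\tilde O(D)$ rounds. Consequently, improving (7) by a polynomial factor for polynomially bounded costs on this network would prove that small instances need polynomially more than $D$ rounds.

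The lower bound also applies without a network.

**Corollary 5.5 (Passes)** *For $N\le S\le N^2$, there are fixed $O(N)$-bit margins with the following property. Every streaming algorithm with $S$ bits of memory that reads a $0/1$ cost matrix and outputs the optimal value of (1) with probability at least $2/3$ needs $\Omega(N/(\sqrt S\log N))$ passes.*

**PROOF.** Use the instances of Theorem 5.1 with $S$ in place of $DB$. The claim is trivial if $p=0$. Otherwise, stream Alice's rows before the others. Each pass is simulated by two messages of $S$ bits, and Lemma 4.2 applies. □

## 6 Application to the Multi-Agent Assignment

We now take all margins equal to one. The perturbation (2) will play the role of the large margins.

Each index $g\ne0$ names two constraints, one for agent $g$ and one for task $g$. Say that $g$ has *agent type* if its agent constraint comes first, and *task type* otherwise. Order the nonzero indices by the position of their first constraint.

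**Theorem 6.1 (Lower Bound for Lex-Feasible Bases)** *Let $B,D$ be as in Theorem 5.1. For all but an $e^{-\Omega(N)}$ fraction of the constraint orders, there is a distribution of $0/1$ cost matrices with the following properties.*

*(i) The identity assignment is always optimal.*

*(ii) Every algorithm on $\mathcal G(N,D)$ in which a designated agent outputs a lex-feasible optimal basis with probability at least $2/3$ needs the number of rounds in (7).*

**PROOF.** Take the circuit from the proof of Theorem 5.1. Scan the indices in order, and place the next gate at the next index that is a leaf on the required side and has the required type. An AND requires agent type, and an OR requires task type.

For a uniformly random constraint order, the indices appear in uniformly random order and have independent fair types. During the first $\lfloor N/10\rfloor$ steps, each step places the next gate with conditional probability at least $\frac12(\frac15-\frac1{10})=\frac1{20}$. There are at most $N/400$ gates, so by a Chernoff bound they are all placed with probability $1-e^{-\Omega(N)}$. Make each unused nonzero index an isolated gate of its own type, and use the costs (3).

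The identity has cost zero, which proves (i). Let $u_g$ and $u'_g$ be the dual variables of agent $g$ and task $g$, with $u'_0=0$. The dual optimal solutions are exactly those with $u'=-u$ and $u\in P$.

By Section 2, the dual vector of a lex-feasible optimal basis is lexicographically maximal among these. Thus, in evaluation order, it maximizes $u_g$ at each AND and minimizes $u_g$ at each OR. Lemma 4.1 gives $u=u^*$. The basis therefore reveals $f(X,Y)$, and Lemmas 3.2 and 4.2 apply as before. □

By Markov's inequality, the bound also holds for the expected completion time on this distribution. For bounded $D$ and $B=\Theta(N\log N)$, no algorithm that returns the same basis as the Distributed Simplex has average time $O(\operatorname{diam})$ on these instances.

**Theorem 6.2 (Matching Upper Bound)** *Let the costs lie in $\{0,\dots,C\}$ for a constant $C$, and let $B\ge N\log N$. Suppose all agents know a common optimal assignment. For every constraint order and every connected undirected network of diameter $D$, all agents can deterministically compute the same lex-feasible optimal basis in*
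$$O\big(D+N\sqrt{D\log N/B}\big)$$
*rounds.*

**PROOF.** Rename the agents so that the given assignment is the identity, and define the types and the order of the indices after this renaming. Broadcast the diagonal costs, and put $\gamma_{ij}=c_{ij}-c_{jj}$. Up to a common shift, the optimal dual values of the agents are the solutions of

$$u_0=0,\qquad u_i-u_j\le\gamma_{ij}.\tag{10}$$

All solutions lie in $[-C,C]^N$.

*A sequential procedure.* An *atom* is a statement $[u_i\le t]$ or $[u_i\ge t]$ with an integer $|t|\le C$. There are $O(N)$ atoms. For $i\ne j$, agent $i$ knows the implications
$$[u_j\le t]\Rightarrow[u_i\le t+\gamma_{ij}],\qquad[u_i\ge t]\Rightarrow[u_j\ge t-\gamma_{ij}],$$
whenever both sides are atoms.

Assert $[u_0\le0]$ and $[u_0\ge0]$, and derive all consequences. Then process the nonzero indices $g$ in order. For agent type, take the least $t$ with $[u_g\le t]$ derived, and assert $[u_g\ge t]$. For task type, do the same with the inequalities reversed. Derive all consequences after each assertion, recording the implication that first derives each atom.

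Some solution $u$ of (10) always satisfies all assertions. Indeed, suppose this holds before an index of agent type is processed. Let $U_i$ be the least derived upper bound on $u_i$. It exists because of the assertion at $0$, and $U_i\ge u_i$. Closure under the implications shows that $U$ solves (10). It satisfies the earlier assertions and the new one. Task type is symmetric. At the end, the atoms determine a single solution $\bar u$.

We build a tree on the indices along the way, starting from $\{0\}$. When an index $g$ of agent type is processed and is not yet in the tree, trace its least upper bound back to an assertion. This gives a walk $g\to\dots\to g'$, where $g'$ is $0$ or an earlier index. Its $\gamma$-length is $\bar u_g-\bar u_{g'}$, so all its arcs are tight for $\bar u$. Extract a simple path and add it up to its first node in the tree. For task type, add in the same way a tight path from the tree to $g$.

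The edges $(i,i)$, together with the edges $(i,j)$ for the tree arcs $i\to j$, form a basis. Its edges are tight for a feasible dual vector, so it is optimal.

Under the perturbation (2), the diagonal edges carry $1+O(\varepsilon)$. Removing a tree arc cuts off a set $Q$ of indices with $0\notin Q$. The first index of $Q$ is the index $g$ whose processing added the arc. The leading term of the flow on the arc is therefore the perturbation of the first constraint of $g$. Its sign is positive, because the arc leaves $Q$ for agent type and enters $Q$ for task type. Hence the basis is lex-feasible.

*Distributed implementation.* Let $K=\lceil\sqrt{DB/\log N}\rceil$. All agents run identical copies of the procedure, and communicate along a breadth-first tree.

At the start of a phase they count, for each atom, its implications to atoms not yet derived or asserted. These $O(N)$ sums take $O(D)$ rounds. Each unpublished atom with count at most $K$ is *published*, meaning that these implications are broadcast.

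The agents then continue locally until they finish or need the consequences of an unpublished atom. In the second case, its implications to atoms that are still missing are broadcast and applied in $O(D)$ rounds, and the phase ends.

That atom had count greater than $K$ at the start of the phase. So each phase except the last adds more than $K$ atoms, and there are $O(1+N/K)$ phases. Publication involves $O(NK)$ implications in total. With pipelining, the number of rounds is
$$O\big(D(1+N/K)+NK\log N/B\big),$$
which is the stated bound. □

**Corollary 6.3 (Optimal Completion Time)** *Let $B=\Theta(N\log N)$ and $D\le N/\log^4N$, and let the costs range over $\{0,\dots,C\}$ for a constant $C\ge1$. For all but an $e^{-\Omega(N)}$ fraction of the constraint orders, the randomized worst-case round complexity of finding a lex-feasible optimal basis on $\mathcal G(N,D)$ is*

*(i) $\tilde\Theta(\sqrt{ND})$ if an optimal assignment is given;*

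*(ii) $\tilde\Theta(\sqrt N)$ if none is given and $D$ is polylogarithmic in $N$.*

**PROOF.** Theorems 6.1 and 6.2 give (i) and the lower bound in (ii). For the upper bound in (ii), perturb the costs as in Section 5.2, so that the optimum is a unique assignment with probability at least $0.99$. This is a small instance, which takes $\tilde O(D\sqrt N)$ rounds by Corollary 5.4. Broadcast the assignment and apply Theorem 6.2 to the original costs. □

## 7 Conclusions

With messages the size of a basis, no algorithm achieves completion time linear in the diameter for all transportation problems and all networks. For almost every constraint order, the same is true of the lexicographic basis of an assignment problem. Given an optimal assignment and bounded integer costs, the optimal time for finding a lex-feasible optimal basis on the double star is $\tilde\Theta(\sqrt{ND})$ in the range of diameters considered.

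Two questions remain open. For arbitrary margins and polynomially bounded integer costs, our unconditional bounds differ by a factor of about $N^{1/4}$. We also do not know whether finding an optimal assignment alone requires polynomially many rounds on a network of bounded diameter.
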